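# EVERY EXACT PATH LOSS IS IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extracting actions from a Gibbs path tilt amounts to minimizing a weighted log-likelihood of reference trajectories. Under stochastic dynamics, the minimizer is generally not the optimal policy. We determine all losses that remove this error. In finite-horizon entropy-regularized control with at least four states, a loss on single trajectories is stationary at the optimum for an open set of kernels if and only if it is locally a doubly robust importance-sampling functional, generated by one potential per history. For every smooth loss and almost every Markov decision process, either the optimum is not a stationary point, or the gradient for the first decision carries the product of all later likelihood ratios. In the second case, the asymptotic execution loss of nondegenerate empirical risk minimization is exponential in the optimal controller's divergence from the reference, even where model fitting costs only a polynomial in the horizon. A stability theorem trades residual bias against curvature. Finally, we allow arbitrary auxiliary outputs and show that a nondegenerate loss summed over transitions can recover the optimal policy only by encoding the kernel. It needs $(1-o(1))T|\mathcal Z|^2|\mathcal A|$ outputs, as many as a full model.

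## 1 INTRODUCTION

Control as inference is attractive because it turns planning into fitting. One draws trajectories from a reference policy, weights each by its exponentiated negative cost, and fits a policy by maximum likelihood (Peters and Schaal, 2007; Levine, 2018; Lefebvre, 2024). The result is the action conditional of the Gibbs path law. Anonymous (2027) computes what this policy loses when executed under the physical kernel, and shows that the loss is $O(\lambda^4)$ at cost scale $\lambda$. That analysis concerns one objective and leaves a design question: *which supervised objectives have no execution gap?*

A two-action example locates the difficulty. One action costs $1/2$, and the other costs $0$ or $1$ with equal probability. With a uniform reference and temperature $0.2$, the Gibbs likelihood puts probability $0.86$ on the gamble, whereas the optimum puts $1/2$. With one decision the repair is easy: regress the cost on the action. With two decisions, the regression target for the first depends on the solution for the second. A joint minimizer can then lower its first-stage loss by distorting its second-stage solution. An objective without an execution gap must cancel this incentive at every stage.

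This paper shows that there is only one way to cancel it. We allow any smooth function of one trajectory and of the entire candidate policy or value table. The loss may use the costs, the reference policy and the state labels, and it may be designed for an arbitrarily small neighborhood of a known kernel. It must still contain the likelihood ratio of the whole trajectory.

**Contribution.** Theorem 1 classifies the exact losses. Theorem 4 gives a dichotomy between bias and importance sampling at almost every Markov decision process (MDP), and Corollary 5 converts it into an exponential lower bound on execution loss. Theorem 7 treats approximately exact losses. Theorem 8 shows that, for losses summed over transitions, auxiliary outputs help only by learning the dynamics. Doubly robust estimation and the first-order approach to proper losses are established tools, credited in Section 6.

## 2 PATH LOSSES AND EXACTNESS

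Fix a horizon $T\ge2$, an initial state $z_0$, a finite state set $\mathcal Z$ for times $1,\dots,T$, and a finite action set $\mathcal A$. Assume $|\mathcal Z|\ge4$ and $|\mathcal A|\ge2$. The stage costs $c_t$, a nonconstant terminal cost $h$, the temperature $\varepsilon>0$ and a reference policy $\bar\pi_t(a\mid z)>0$ are known. The unknown is the kernel $P=(P_t)_{t<T}$, whose entries are positive. "Almost every kernel" refers to Lebesgue measure on the product of the row simplices.

A trajectory is $\tau=(Z_0,A_0,\dots,Z_T)$, with total cost $\ell(\tau)$ and histories $H_t=(Z_0,A_0,\dots,Z_t)$. We write $x,y$ for particular histories and $xa$, $xaz$ for their extensions. The law $p_P$ and expectation $\mathbb E_P$ use the reference policy and the kernel $P$. Write $P_tf(z,a)=\sum_{z'}P_t(z'\mid z,a)f(z')$.

**Tables and the executable optimum.** A table $Q=(Q_t(z,a))_{t<T}$ determines values, a policy and residuals:

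$$V_t^Q(z)=-\varepsilon\log\sum_a\bar\pi_t(a\mid z)e^{-Q_t(z,a)/\varepsilon},\qquad V_T^Q=h,$$

$$\pi_t^Q(a\mid z)=\bar\pi_t(a\mid z)e^{-[Q_t(z,a)-V_t^Q(z)]/\varepsilon}=\frac{\partial V_t^Q(z)}{\partial Q_t(z,a)},\tag{1}$$

$$\delta_t(Q,\tau)=c_t(Z_t,A_t)+V^Q_{t+1}(Z_{t+1})-Q_t(Z_t,A_t).$$

We call $Q_t(z,\cdot)$ a *block* and $Q_0(z_0,\cdot)$ the *root block*.

The optimal table $Q^C(P)$ solves $Q_t=c_t+P_tV^Q_{t+1}$. Its values, policy and path law are $V^C,\pi^C,q^C$. A policy $\pi$ with path law $q^\pi$ has objective $J_P(\pi)=\mathbb E_{q^\pi}\ell+\varepsilon\,\mathrm{KL}(q^\pi\|p_P)$. Its execution loss is given by the standard identity (see Anonymous, 2027, Theorem 9)

$$J_P(\pi)-J_P(\pi^C)=\varepsilon\,\mathbb E_{q^\pi}\sum_{t<T}\mathrm{KL}\big(\pi_t(\cdot\mid Z_t)\,\|\,\pi_t^C(\cdot\mid Z_t)\big).\tag{2}$$

Call $P$ *regular* if, for each $1\le t<T$, the values $V_t^C(z)$ are pairwise distinct. Almost every kernel is regular (Lemma 9).

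**Losses.** A *path loss* is a function $L(Q,\tau)$ that is smooth in $Q$ and does not depend on $P$. Its risk is $\mathcal R_P(Q)=\mathbb E_PL(Q,\tau)$. A *policy loss* is a path loss that depends on $Q$ only through $\pi^Q$. We say that $L$ is *exact at $P$* if

$$\nabla\mathcal R_P\big(Q^C(P)\big)=0.$$

Exactness is necessary for the optimum to minimize the risk.

The Gibbs likelihood $-e^{-\ell/\varepsilon}\sum_t\log\pi_t^Q(A_t\mid Z_t)$ is a policy loss. The squared Bellman residual $\sum_t\delta_t^2$ (Baird, 1995) and squared path-consistency errors (Nachum et al., 2017) are path losses.

A path function is *null* if it has the form

$$\sum_{t<T}n_t(H_t,A_t),\qquad \sum_a\bar\pi_t(a\mid Z_t)\,n_t(H_t,a)=0.$$

Null functions are control variates for the known action randomization. They form a fixed linear space and have mean zero under every kernel.

## 3 ONLY IMPORTANCE WEIGHTS REMOVE THE EXECUTION GAP

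Choose a smooth *potential* $\Phi_x:\mathbb R^{\mathcal A}\to\mathbb R$ for each nonterminal history $x$. Along a trajectory, abbreviate $\Phi_t=\Phi_{H_t}(Q_t(Z_t,\cdot))$ and define

$$w_{-1}=0,\qquad w_t=\frac{\pi_t^Q(A_t\mid Z_t)\,w_{t-1}+\partial_{A_t}\Phi_t}{\bar\pi_t(A_t\mid Z_t)},\qquad L^\Phi=\sum_{t<T}\big[\Phi_t+w_t\delta_t\big].\tag{3}$$

Let $\rho_{s:t}=\prod_{k=s}^t\pi_k^Q(A_k\mid Z_k)/\bar\pi_k(A_k\mid Z_k)$, with empty products equal to one. Solving the recursion gives

$$L^\Phi=\sum_{s<T}\left[\Phi_s+\frac{\partial_{A_s}\Phi_s}{\bar\pi_s(A_s\mid Z_s)}\sum_{t=s}^{T-1}\rho_{s+1:t}\,\delta_t\right].$$

The inner sum is the correction term of the doubly robust estimator (Jiang and Li, 2016; Thomas and Brunskill, 2016).

**Theorem 1** (Classification of exact path losses)**.** *Let $P^\circ$ be regular. A path loss $L$ is exact at every kernel in some neighborhood of $P^\circ$ if and only if, for $Q$ in some neighborhood of $Q^C(P^\circ)$,*

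$$L(Q,\tau)=L^\Phi(Q,\tau)+b(\tau)+n(Q,\tau),\tag{4}$$

*where $\Phi$ is a family of potentials, $b$ is independent of $Q$, and each $n(Q,\cdot)$ is null.*

The designer may choose the potentials, but not the factor $\pi^Q/\bar\pi$ that transports each of them to the end of the trajectory. That factor cannot be clipped, discounted, or replaced by a ratio of state occupancies. Appendix C extends the necessity of (4) to nonsmooth losses.

**Why the weights are forced.** Exactness makes the gradient a combination $\sum_t\Psi_t\delta_t$ of residuals, up to a null term. A general estimating equation could use any coefficients $\Psi_t$. A gradient must also have symmetric second derivatives. Each mixed derivative involves the blocks of at most two successor states, so with four states there are two others against which it can be compared. This comparison forces $\bar\pi_t\Psi_t=\pi_t^Q\Psi_{t-1}$ in every coordinate outside the current block.

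**Corollary 2** (Excess risk)**.** *Let $B_x(u,u')=\Phi_x(u)+\nabla\Phi_x(u)\cdot(u'-u)-\Phi_x(u')$. For every kernel and table, the risk of $L^\Phi$ satisfies*

$$\mathcal R_P(Q)-\mathcal R_P(Q^C)=\mathbb E_P\sum_{t<T}\Big[B_{H_t}(Q_t,Q_t^C)+\varepsilon\,w_{t-1}\mathrm{KL}(\pi_t^Q\|\pi_t^C)\Big],\tag{5}$$

*with blocks and policies evaluated at $Z_t$. If all potentials are strictly concave and coordinatewise nondecreasing, then $Q^C(P)$ is the unique minimizer for every $P$.*

Taking the root potential to be the soft minimum and all others to be zero gives $w_t=\rho_{0:t}$. Then (5) reduces to (2).

**Corollary 3** (All stages must interact)**.** *Suppose $L$ is a sum of smooth terms, each independent of at least one of $Q_0,\dots,Q_{T-1}$. If $L$ is exact near a regular kernel, then the root block of its risk Hessian vanishes at the optimum.*

Thus no fixed trajectory weight makes a weighted likelihood exact with nonzero curvature at the first decision. For $T\ge3$, the same holds for squared residual and path-consistency losses.

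## 4 ALMOST EVERY KERNEL: BIAS OR EXPONENTIAL VARIANCE

Theorem 1 assumes exactness on an open set. The next result makes no such assumption. Evaluating ratios and residuals at $Q^C(P)$, define

$$\varphi_a(\tau)=\frac{\mathbf 1\{A_0=a\}}{\bar\pi_0(a\mid z_0)}\sum_{t<T}\rho_{1:t}\,\delta_t,\qquad a\in\mathcal A.$$

**Theorem 4** (Bias or importance sampling)**.** *Fix a path loss $L$. For almost every kernel $P$, either $L$ is not exact at $P$, or both of the following hold at $Q^C(P)$.*

1. *The Hessian $\mathsf H=\nabla^2\mathcal R_P$ has no entries linking the root block to another block.*
2. *If $\mathsf H_0$ is its root block, then*

$$\nabla_{Q_0}L=-\mathsf H_0\,\varphi+\text{a null function}.\tag{6}$$

Call an exact loss *nondegenerate* if $\mathsf H$ is positive definite. For a policy loss, we require this only in logit coordinates, that is, modulo constants in each block. With $n$ independent reference trajectories, the empirical risk then has a unique local minimizer near the optimum, with probability tending to one. Let $\widehat\pi_n$ be its policy, and let $\mathcal G(L,P)$ be the mean of the limit law of $n[J_P(\widehat\pi_n)-J_P(\pi^C)]$. Define $\mathcal G_{\rm model}(P)$ in the same way for the optimal policy of the empirical kernel.

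**Corollary 5** (Execution loss of exact objectives)**.** *Fix $L$. For almost every $P$ at which $L$ is exact and nondegenerate,*

$$\mathcal G(L,P)\ \ge\ \frac1{2\varepsilon}\sum_a\pi_a(1-\pi_a)\,\mathbb E_P\varphi_a^2\ \ge\ \frac{v_*}{2\varepsilon}\sum_a\frac{\pi_a(1-\pi_a)}{\bar\pi_0(a\mid z_0)}\,e^{K_a}.\tag{7}$$

*Here $\pi_a=\pi_0^C(a\mid z_0)$, $v_*=\min_{z,a}\mathrm{Var}_{P_{T-1}(\cdot\mid z,a)}(h)$, and*

$$K_a=\mathrm{KL}\big(q^C(\cdot\mid A_0=a)\,\|\,p_P(\cdot\mid A_0=a)\big).$$

*If all entries of $P$ and $\bar\pi$ are at least $p_*$, and every $V_t^C$ has range at most $R$, then*

$$\mathcal G_{\rm model}(P)\le\frac{T^2R^2}{8\varepsilon p_*^2}.\tag{8}$$

**An open family of easy problems.** Take two actions with costs $0$ and $1$, a uniform reference, and a terminal cost of range one. Let every kernel entry lie between $3/(4|\mathcal Z|)$ and $5/(4|\mathcal Z|)$. Any two rows are within total variation $1/4$. Backward induction shows that all values have range at most one and that the two action values differ by an amount in $[3/4,5/4]$. Hence $K_a=\Omega(T)$ at fixed $\varepsilon$.

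Model fitting therefore has $\mathcal G_{\rm model}=O(T^2)$ for fixed $|\mathcal Z|$. At almost every kernel in the family, a given loss is inexact, degenerate, or has $\mathcal G=e^{\Omega(T)}$. Four states suffice, with rapid mixing and coverage bounded independently of $T$.

**Additional critics.** One might hope to cancel the bias by also predicting the free Gibbs value or moments of the return. Let each entry be a vector $\theta_t(z,a)\in\mathbb R^k$ with first coordinate $Q_t(z,a)$, and let its target solve

$$\theta_t=\gamma_t+P_tF_{t+1}.$$

Here $\gamma_t$ is known and has first coordinate $c_t$. The vector $F_t(z)$ is a smooth function of $\theta_t(z,\cdot)$ with first coordinate $V_t^Q(z)$, and $F_T$ is fixed. For example, the free Gibbs value $W$ enters through the coordinate $P_te^{-W_{t+1}/\varepsilon}$.

**Corollary 6** (Additional Bellman critics)**.** *Consider kernels at which, for each $1\le t\le T$, the target vectors $(1,F_t(z))$ span $\mathbb R^{k+1}$ after any two states are deleted. Fix a smooth loss $L(\theta,\tau)$. At almost every such kernel where the target is stationary with positive definite Hessian, (7) holds.*

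### 4.1 Small bias forces small curvature

A designer may accept some bias. The obstruction then takes a quantitative form.

**Theorem 7** (Stability)**.** *Fix $\sigma\in(0,1)$. Suppose the entries of $P^\circ$ and $\bar\pi$ are at least $\sigma$, and that at $P^\circ$,*

$$\sigma\le|V_t^C(z)-V_t^C(z')|\le\sigma^{-1}\quad(1\le t\le T,\ z\ne z'),$$

$$\max_a\frac{\pi_t^C(a\mid z)}{\bar\pi_t(a\mid z)}\ge1+\sigma\quad(1\le t<T,\ z\in\mathcal Z).$$

*Normalize $L$ so that its partial derivatives of orders one, two and three are at most one in absolute value on $\|Q-Q^C(P^\circ)\|_\infty\le1$. Put*

$$\beta=\sup_{\|P-P^\circ\|_\infty\le\sigma/2}\big\|\nabla\mathcal R_P(Q^C(P))\big\|_\infty.$$

*Then every entry of $\mathsf H_0$ at $P^\circ$ has absolute value at most $C(\beta^c+e^{-cT})$. The constants $C,c>0$ depend only on $\sigma,\varepsilon,|\mathcal Z|,|\mathcal A|$.*

For long horizons, a normalized loss with curvature bounded below at the first decision must therefore have gradient bias bounded below.

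## 5 ARBITRARY OUTPUTS: A TRANSITION LOSS MUST LEARN THE KERNEL

Model fitting avoids (7) by reporting more than a value table. We now ask how much more is needed when the loss is a sum over transitions. Let

$$L(\xi,\tau)=\sum_{t<T}L_t(\xi;Z_t,A_t,Z_{t+1})$$

be smooth in $\xi$, which ranges over an open subset of $\mathbb R^r$. The outputs need no interpretation. They may include critics, variances, density ratios or latent features, and each term may use all of them.

Suppose $\xi^\circ$ is a stationary point of $\mathcal R_{P^\circ}$ with positive definite Hessian. For nearby $P$, let $\xi(P)$ be the nearby minimizer. We say that $L$ *recovers the optimal policy* if a smooth map sends $\xi(P)$ to $\pi^C(P)$ for all $P$ near $P^\circ$.

**Theorem 8** (Recovery encodes the dynamics)**.** *Let $T\ge4$ and let $P^\circ$ be regular. Suppose that, for each $1\le t\le T-3$, the differences $P^\circ_t(\cdot\mid z,a)-P^\circ_t(\cdot\mid z,b)$ span the zero-sum vectors. Almost every kernel has these properties.*

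*Assume $L$ recovers the optimal policy. If a kernel $P$ has the same reference state occupancies as $P^\circ$ and $\nabla\mathcal R_P(\xi^\circ)=0$, then $P_t=P_t^\circ$ for $2\le t\le T-2$. Consequently,*

$$r\ge(T-3)(|\mathcal Z|-1)(|\mathcal Z||\mathcal A|-1).\tag{9}$$

Given the occupancies, the stationarity equations are linear in the kernel. All but three of its layers can thus be read from the fitted outputs by solving a linear system. The transition log-likelihood uses at most $T|\mathcal Z||\mathcal A|(|\mathcal Z|-1)$ outputs, so (9) is sharp to leading order as $T$ and $|\mathcal Z|$ grow.

## 6 POSITIONING, LIMITATIONS, AND CONCLUSION

**Earlier obstructions.** Particular objectives are known to fail. The squared residual has a double-sampling bias (Baird, 1995), the temporal-difference update is generally not a gradient (Barnard, 1993), and the Bellman error need not be identifiable from observed features (Sutton and Barto, 2018, Section 11.6). Gibbs tilting is optimistic under stochastic dynamics (Levine, 2018; Zhang, 2026; Anonymous, 2027). For dynamic treatment regimes, Laha et al. (2024) rule out a broad class of concave surrogates within an inverse-propensity formulation. Our results range over all path losses and derive the importance weights.

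Foster et al. (2022) and Jia et al. (2024) construct large offline problems that are hard for every learner. Corollary 5 instead applies to almost every instance of a small problem that model fitting solves easily. Jiang and Li (2016) identify the doubly robust variance as the efficiency bound for tree MDPs, and Kallus and Uehara (2020) show that the Markov bound can be exponentially smaller. Theorem 4 says that exact path losses are confined to the tree bound even when the dynamics are known to be Markov.

**Sources of the method.** Expressing the gradient of a proper loss through identification functions is Osband's principle (Osband, 1985). Fissler and Ziegel (2016) combine it with symmetry of mixed derivatives, and we follow that strategy. With one decision, (4) is the representation of Savage (1971). The way each stage uses the next stage's value resembles joint elicitation of a Bayes risk (Frongillo and Kash, 2021).

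Dimitriadis et al. (2020) show that loss minimization can be less efficient than solving estimating equations. Casalaina-Martin et al. (2017) and Frongillo and Kash (2021) prove output-dimension bounds for other statistics. The new elements here are the solution of the integrability conditions for Bellman recursions of any depth, its almost-everywhere and stable versions, and the recovery of the kernel from the outputs.

**Scope.** The results concern minimization of a fixed average over single reference trajectories, with an unrestricted table. They do not cover stagewise regression, on-policy resampling, minimax objectives (Antos et al., 2008), losses on pairs of samples (Feng et al., 2019), or tournaments (Xie and Jiang, 2021). Corollary 5 is asymptotic in the sample size.

Deterministic kernels, where the Gibbs likelihood is exact, lie on the boundary of our model. With two states, a regular table determines the kernel, so the transition likelihood is itself an exact loss. We do not settle the three-state case. We also do not classify whole-path losses with arbitrary auxiliary outputs.

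The proof of Theorem 1 uses the soft minimum only through the derivative identity in (1). It therefore also applies at regular kernels to unregularized control away from ties, and to evaluation of a fixed policy.

**Conclusion.** Changing the supervised objective can remove the execution gap of the Gibbs tilt, and Theorem 1 lists all ways of doing so for policies and value tables. Each uses trajectory importance weights. Losses summed over transitions avoid these weights only by learning the dynamics.

## A FIBERS, RESIDUALS, AND INTEGRABILITY

Throughout, $P^\circ$ is regular and $Q^\circ=Q^C(P^\circ)$. In quantitative statements, $C\ge2$ depends only on $\sigma,\varepsilon,|\mathcal Z|,|\mathcal A|$ and may increase from line to line.

### A.1 Kernels with a given optimal table

The *fiber* over $Q$ is

$$\{P:Q^C(P)=Q\}=\{P:P_tV^Q_{t+1}=Q_t-c_t\text{ for all }t<T\}.$$

It is an open convex subset of an affine space, with a separate constraint on each row. Under any kernel in the fiber, $\delta_t(Q,\tau)$ has mean zero given $(H_t,A_t)$.

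**Lemma 9** (A local section)**.** *Almost every kernel is regular. For $Q$ near $Q^\circ$, there is a kernel $K^Q$ in the fiber over $Q$, depending smoothly on $Q$, with $K^{Q^\circ}=P^\circ$. In particular, $P\mapsto Q^C(P)$ is a submersion at $P^\circ$.*

*Proof.* Each difference $V_t^C(z)-V_t^C(z')$ is real analytic in $P$. If $V^C_{t+1}$ is nonconstant, changing a row at $(t,z)$ can change $V_t^C(z)$ while leaving $V_t^C(z')$ fixed. Backward induction from the nonconstant $h$ shows that no such difference vanishes identically. Its zero set therefore has measure zero.

For a row $p=P_t^\circ(\cdot\mid z,a)$, write $V=V_{t+1}^Q$ and set

$$K_t^Q(z'\mid z,a)=p(z')\left[1+\frac{Q_t(z,a)-c_t(z,a)-p\cdot V}{\mathrm{Var}_p(V)}\big(V(z')-p\cdot V\big)\right].\tag{10}$$

This row sums to one, gives $V$ the required mean, and equals $p$ at $Q^\circ$. It remains positive nearby. ∎

### A.2 Functions with mean zero on a fiber

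Fix $Q$ close enough to $Q^\circ$ that the values remain distinct, and write $K=K^Q$. For a path function $f$, let $f_x$ and $f_{xa}$ denote its conditional means under $p_K$. For each $xa$ at time $t$, regress the next increment on the residual:

$$f_{xaz}-f_{xa}=\psi_{xa}\,\delta_t(xaz)+N_{xa}(z).$$

Here $N_{xa}$ is orthogonal to $1$ and $V_{t+1}^Q$ under the corresponding row of $K$. The action increments $f_{xa}-f_x$ sum to a null function. Telescoping gives

$$f=\sum_{t<T}\psi_{H_tA_t}\delta_t+\text{null}+e,\qquad e=\mathbb E_Kf+\sum_{t<T}N_{H_tA_t}(Z_{t+1}).\tag{11}$$

We call $e$ the *defect* of $f$. All terms are linear in $f$, with coefficients smooth in $Q$.

**Lemma 10** (Vanishing defect)**.** *If $\mathbb E_Pf=0$ for every $P$ in the fiber near $K$, then $e=0$.*

*Quantitatively, suppose the entries of $K$ and $\bar\pi$ are at least $\sigma/2$, and the pairwise value gaps at times $1,\dots,T$ lie in $[\sigma/2,2/\sigma]$. If $|\mathbb E_Pf|\le\beta$ for all $P$ in the fiber with $\|P-K\|_\infty\le\sigma/4$, then $\|e\|_\infty\le C^T\beta$.*

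*Proof.* Taking $P=K$ controls $\mathbb E_Kf$. Fix $xa=(z_0,a_0,\dots,z_t,a_t)$. For each $s\le t$, choose a small vector $v_s\in\mathbb R^{\mathcal Z}$ with

$$v_s\cdot1=v_s\cdot V_{s+1}^Q=0.$$

For $s<t$, also require $v_s(z_{s+1})\ne0$. To obtain this, take $z_{s+1}$ and two other states, with distinct values $u_1,u_2,u_3$, and give them weights proportional to $u_2-u_3$, $u_3-u_1$, $u_1-u_2$.

For $I\subseteq\{0,\dots,t\}$, form $K^I$ by adding $v_s$ to the row $(s,z_s,a_s)$ for each $s\in I$. These kernels lie in the fiber. A path probability contains exactly one kernel entry from each layer. An alternating sum over $I$ therefore replaces each of the first $t+1$ layers by its increment. Only paths beginning with $xa$ survive, so

$$\sum_I(-1)^{t+1-|I|}\,\mathbb E_{K^I}f=\prod_{s\le t}\bar\pi_s(a_s\mid z_s)\prod_{s<t}v_s(z_{s+1})\sum_zv_t(z)f_{xaz}.\tag{12}$$

The last sum equals $v_t\cdot N_{xa}$. If $N_{xa}\ne0$, choose $v_t(z)$ to be a small positive multiple of $K_t(z\mid z_t,a_t)N_{xa}(z)$. This choice is admissible and makes the right side nonzero. The first claim follows.

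For the second, scale each $v_s$ with $s<t$ to have sup norm $\sigma/4$. Then $|v_s(z_{s+1})|\ge\sigma^3/16$. Take

$$v_t(z)=\frac\sigma4\,\frac{K_t(z\mid z_t,a_t)N_{xa}(z)}{\|N_{xa}\|_\infty},$$

so that $v_t\cdot N_{xa}\ge(\sigma^2/8)\|N_{xa}\|_\infty$. The left side of (12) is at most $2^{t+1}\beta$ in absolute value. Hence $\|N_{xa}\|_\infty\le C^{t+1}\beta$, and summing in (11) finishes the proof. ∎

### A.3 Symmetry of second derivatives

We use differential forms on the space of tables. For table coordinates $i,j$,

$$(\alpha\wedge\alpha')_{ij}=\alpha_i\alpha'_j-\alpha_j\alpha'_i,\qquad(d\alpha)_{ij}=\partial_i\alpha_j-\partial_j\alpha_i.$$

Apply (11) at each $Q$ near $Q^\circ$ to every component of $dL(Q,\cdot)$. This gives smooth one-forms with

$$dL=\omega+\nu+E,\qquad\omega=\sum_{t<T}\delta_t\Psi_t,\qquad\Psi_t=\Psi_{H_tA_t},\tag{13}$$

where $\nu$ is null and $E$ is the defect. For a history $y=xaz$ at time $1\le s<T$, define

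$$\Theta_{yb}=\pi_s^Q(b\mid z)\Psi_{xa}-\bar\pi_s(b\mid z)\Psi_{yb},\qquad\Omega_y=\sum_bdQ_s(z,b)\wedge\Theta_{yb}.\tag{14}$$

At the root, use the same definitions with $\Psi_{xa}$ replaced by zero. At time $T$, put $\Omega_y=0$.

Two facts follow directly from (14). The component $(\Omega_y)_{ij}$ vanishes unless $i$ or $j$ belongs to the block $(s,z)$. If $i=(s,z,b)$ and $j$ is outside that block, then

$$(\Omega_y)_{ij}=(\Theta_{yb})_j.\tag{15}$$

**Lemma 11** (Integrability)**.** *At a table $Q$ near $Q^\circ$, let $\eta=\max_{i,j,\tau}|\partial_iE_j(Q,\tau)|$. If $\eta=0$, then all $d\Psi_{xa}$ and all $\Omega_y$ vanish at $Q$. Under the value-gap bounds of Lemma 10, every component of $\Omega_y$ at a positive time is at most $C^T\eta$ in absolute value.*

*Proof.* Since $d(dL)=0$, we have $d\omega=-d\nu-dE$. The null space does not depend on $Q$, so $d\nu$ is null. The conditional mean of a null function given $xaz$ does not depend on $z$. Each component of $\mathbb E_K[d\omega\mid xaz]$ therefore varies by at most $4\eta$ as $z$ varies.

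On the other hand,

$$d\omega=\sum_{s<T}\Big[\delta_s\,d\Psi_s+\big(dV^Q_{s+1}(Z_{s+1})-dQ_s(Z_s,A_s)\big)\wedge\Psi_s\Big].$$

By (1), averaging $dV_s^Q(Z_s)\wedge\Psi_{s-1}-dQ_s(Z_s,A_s)\wedge\Psi_s$ over $A_s$ gives $\Omega_{H_s}$. Future residuals have conditional mean zero. Thus, for $xa$ at time $t$,

$$\mathbb E_K[d\omega\mid xaz]=M_{xa}+V^Q_{t+1}(z)\,d\Psi_{xa}+\Omega_{xaz}+\sum_{s>t+1}\mathbb E_K[\Omega_{H_s}\mid xaz],$$

where $M_{xa}$ does not depend on $z$.

Let $o_s$ be the largest absolute component of any $\Omega_y$ at time $s$, so $o_T=0$. For fixed $i,j$, the function

$$z\longmapsto V^Q_{t+1}(z)(d\Psi_{xa})_{ij}+(\Omega_{xaz})_{ij}\tag{16}$$

has range at most $D_t=4\eta+2\sum_{s>t+1}o_s$.

If $t+1<T$, the coordinates $i,j$ belong to at most two blocks. Since $|\mathcal Z|\ge4$, there are two states $z',z''$ at which the second term of (16) vanishes, and their values are distinct. If $t+1=T$, choose any two states with distinct terminal costs. Writing $g=|V^Q_{t+1}(z')-V^Q_{t+1}(z'')|$ and comparing (16) across states gives

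$$|(d\Psi_{xa})_{ij}|\le\frac{D_t}g,\qquad|(\Omega_{xaz})_{ij}|\le\left(1+\frac{\max V^Q_{t+1}-\min V^Q_{t+1}}g\right)D_t.$$

Backward induction proves both claims at positive times. Finally, if $\eta=0$, then $0=\mathbb E_K\,d\omega=\sum_s\mathbb E_K\Omega_{H_s}=\Omega_{z_0}$. ∎

We also need the Hessian. Let $P$ lie in the fiber over $Q$, and let $i=(s,z,b)$. Differentiate component $j$ of (13) in coordinate $i$ and take expectations. The null term and the terms containing an undifferentiated residual have mean zero. Only $\delta_{s-1}$ and $\delta_s$ depend on $Q_s(z,b)$. Hence

$$\partial_i\partial_j\mathcal R_P(Q)=\mathbb E_P\big[\mathbf 1\{Z_s=z\}(\Theta_{H_sb})_j\big]+\mathbb E_P\,\partial_iE_j.\tag{17}$$

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 1

*Sufficiency.* Differentiating (3) and regrouping gives

$$dL^\Phi=\sum_{t<T}\delta_t\,dw_t+\sum_{t<T}\Big[d\Phi_t+w_{t-1}\,dV_t^Q(Z_t)-w_t\,dQ_t(Z_t,A_t)\Big].\tag{18}$$

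By (1) and (3), each bracket averages to zero over $A_t\sim\bar\pi_t$. The second sum is therefore null. The first has mean zero at $Q^C(P)$. The terms $b$ and $n$ in (4) do not affect the risk gradient, and $Q^C(P)$ is continuous in $P$.

*Necessity.* Work on a small open box around $Q^\circ$. For each $Q$ in the box, $\mathbb E_P\,dL(Q,\tau)=0$ for all $P$ in its fiber near $K^Q$. Lemma 10 gives $E=0$ throughout the box. Lemma 11 then gives $d\Psi_{xa}=0$ and $\Omega_y=0$. By the Poincaré lemma, $\Psi_{xa}=dw_{xa}$ for smooth functions $w_{xa}$.

For $y=xaz$ at time $s<T$, set

$$u_b=\bar\pi_s(b\mid z)w_{yb}-\pi_s^Q(b\mid z)w_{xa},$$

omitting the second term at the root. Then $du_b=-\Theta_{yb}-w_{xa}\,d\pi_s^Q(b\mid z)$. Since $\pi_s^Q(\cdot\mid z)$ is a gradient, $\sum_bd\pi_s^Q(b\mid z)\wedge dQ_s(z,b)=0$. Therefore

$$d\Big(\sum_bu_b\,dQ_s(z,b)\Big)=\Omega_y=0.$$

This closed form equals $d\Phi_y$ for a smooth function $\Phi_y$. Its derivatives outside the block $(s,z)$ vanish, so $\Phi_y$ depends only on that block. The equations $u_b=\partial_b\Phi_y$ are exactly the recursion (3).

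Comparing (13) with (18) shows that $d(L-L^\Phi)$ is null. Integrating from $Q^\circ$ gives (4), with $b=(L-L^\Phi)(Q^\circ,\cdot)$. After shrinking the box, the potentials can be extended smoothly to $\mathbb R^{\mathcal A}$. ∎

### B.2 Proofs of Corollaries 2 and 3

For Corollary 2, the weight $w_t$ depends only on $Q,H_t,A_t$. Subtracting the conditionally centered residual $\delta_t(Q^C,\tau)$ gives

$$\mathbb E_P[w_t\delta_t]=\mathbb E_P\Big[w_t\big((V^Q_{t+1}-V^C_{t+1})(Z_{t+1})+(Q_t^C-Q_t)(Z_t,A_t)\big)\Big].$$

Collect the terms at time $t$ and average over $A_t$ using (3). Their contribution to the excess risk is the expectation of

$$B_{H_t}(Q_t,Q_t^C)+w_{t-1}\big[V_t^Q-V_t^C+\pi_t^Q\cdot(Q_t^C-Q_t)\big].$$

By (1), the bracket equals $\varepsilon\,\mathrm{KL}(\pi_t^Q\|\pi_t^C)$. This proves (5). Monotone potentials give $w_t\ge0$, and strict concavity makes $B_x$ positive off the diagonal. Every history has positive probability, so the minimizer is unique.

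For Corollary 3, take paths $\tau,\tau'$ that differ only in their terminal states, with different terminal costs. Null functions agree on them. By (4), $L(Q,\tau)-L(Q,\tau')$ is a constant plus a nonzero multiple of $w_{T-1}$. For a root coordinate $j$,

$$\partial_jw_{T-1}=\rho_{1:T-1}\,\frac{\partial_j\partial_{a_0}\Phi_{z_0}}{\bar\pi_0(a_0\mid z_0)}.$$

Differentiate once in each coordinate $Q_t(z_t,a_t)$ for $1\le t<T$. The hypothesis makes the resulting mixed derivative zero. Each factor of $\rho_{1:T-1}$ has nonzero derivative in its own coordinate, so $\partial_j\partial_{a_0}\Phi_{z_0}=0$. By (5), the root block of the risk Hessian is $-\nabla^2\Phi_{z_0}=0$. ∎

### B.3 Proof of Theorem 4

**Step 1: the defect vanishes to first order.** Cover the regular kernels by countably many neighborhoods, each with a section from Lemma 9 and product coordinates for the submersion $Q^C$. It suffices to work in one of them. Let $\mathcal T=\{Q:E(Q,\cdot)=0\}$.

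If $Q\notin\mathcal T$, Lemma 10 shows that the polynomial map $P\mapsto\mathbb E_P\nabla L(Q,\tau)$ is not identically zero on the fiber. Its zero set has measure zero in that fiber. By Fubini's theorem, almost every exact kernel has $Q^C(P)\in\mathcal T$.

A smooth function has zero derivative at every Lebesgue density point of its zero set. Almost every point of $\mathcal T$ is such a point, and a submersion pulls sets of measure zero back to sets of measure zero. Thus $E$ and all its first derivatives vanish at $Q^C(P)$ for almost every exact $P$.

**Step 2: the root gradient.** Fix such a kernel and a root coordinate $j$. Lemma 11 and (15) give $(\Theta_{yb})_j=0$ at every positive time. By (14),

$$(\Psi_t)_j=\rho_{1:t}(\Psi_0)_j.$$

Equation (17) now gives $\mathsf H_{ij}=0$ when $i$ is outside the root block. For $i=(0,z_0,a)$, it gives $\mathsf H_{ij}=-\bar\pi_0(a\mid z_0)(\Psi_{z_0a})_j$. Substitution in (13) proves (6). ∎

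### B.4 Proof of Corollary 5

There are finitely many paths. Apply the implicit function theorem to the stationarity equations, viewed as functions of the empirical path law. Together with the central limit theorem, it gives $\sqrt n(\widehat Q-Q^C)\Rightarrow G$, where $G$ is centered Gaussian with the covariance of $-\mathsf H^{-1}\nabla L$. For policy losses, this is read modulo constants in each block. A second-order expansion of (2) gives

$$\mathcal G=\frac1{2\varepsilon}\sum_{t,z}q^C(Z_t=z)\,\mathbb E\Big[\mathrm{Var}_{a\sim\pi_t^C(\cdot\mid z)}G_t(z,a)\Big].\tag{19}$$

By Theorem 4, the root block of $-\mathsf H^{-1}\nabla L$ is $\varphi$ plus a null function. Null functions are sums of martingale differences at action draws, whereas $\varphi$ is a sum of martingale differences at transitions. The two are uncorrelated. The components $\varphi_a$ are also centered and have disjoint supports. Keeping only $t=0$ in (19) proves the first inequality in (7).

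The summands of $\varphi_a$ are orthogonal. Keeping the last and applying Jensen's inequality gives

$$\bar\pi_0(a\mid z_0)\,\mathbb E_P\varphi_a^2\ge v_*\,\mathbb E_P[\rho_{1:T-1}^2\mid A_0=a]=v_*\,\mathbb E_{q^C}[\rho_{1:T-1}\mid A_0=a]\ge v_*e^{K_a}.$$

For model fitting, differentiating the Bellman recursion shows that the first-order error of $Q_t(z,a)$ is

$$\sum_{s\ge t}\sum_{z',b}q^C(Z_s=z',A_s=b\mid Z_t=z,A_t=a)\,(\widehat P_s-P_s)V^C_{s+1}(z',b).$$

After multiplication by $\sqrt n$, the row errors are asymptotically uncorrelated, and each has limiting variance at most $R^2/(4p_*^2)$. The squared coefficients sum to at most one for each $s$. Every table entry thus has limiting variance at most $TR^2/(4p_*^2)$. Formula (19) applies to this estimator too, and gives (8). ∎

### B.5 Proof of Corollary 6

Repeat Appendix A with the vector residual $\delta_t=\gamma_t+F_{t+1}(Z_{t+1})-\theta_t(Z_t,A_t)$ and $k$ one-forms in each $\Psi_t$. The spanning assumption enters at three points.

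First, every row gives $F_{t+1}$ an invertible covariance matrix. Its inverse replaces the reciprocal variance in (10) and in the regression defining (11).

Second, each vector $(1,F_{s+1}(z))$ is a combination of the others. This supplies the directions with $v_s(z_{s+1})\ne0$ in (12).

Third, let $J_b=\partial F_s(z)/\partial\theta_s(z,b)$, and replace (14) by

$$\Theta_{yb}=J_b^\top\Psi_{xa}-\bar\pi_s(b\mid z)\Psi_{yb},\qquad\Omega_y=\sum_{b,l}d\theta_s^l(z,b)\wedge\Theta_{yb}^l.$$

When $\eta=0$, the induction step at (16) says that $F_{t+1}(z)\cdot(d\Psi_{xa})_{ij}$ is constant outside at most two states. Spanning forces both $(d\Psi_{xa})_{ij}$ and this constant to vanish. Hence every $\Omega_y$ vanishes.

The argument of Appendix B.3 now decouples the root block of the Hessian. It gives the root coordinate $(a,l)$ the influence function $\sum_tw_t\cdot\delta_t$ plus a null function, where $\mathbf e_l$ is the $l$th unit vector and

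$$w_0=\frac{\mathbf 1\{A_0=a\}}{\bar\pi_0(a\mid z_0)}\,\mathbf e_l,\qquad w_t=\frac{J_{A_t}^\top w_{t-1}}{\bar\pi_t(A_t\mid Z_t)}.$$

The first coordinate of $F$ depends only on $Q$, so $J_b^\top\mathbf e_1=\pi^Q(b\mid z)\mathbf e_1$. For $l=1$, the influence function is therefore $\varphi_a$ plus a null function. Appendix B.4 gives (7). ∎

### B.6 Proof of Theorem 7

The normalization gives $\|\nabla\mathcal R_P(Q)\|_\infty\le1$ on the box, which is the only region used below. We may therefore replace $\beta$ by $\min\{\beta,1\}$. We assume $\beta>0$, since the case $\beta=0$ follows by taking limits.

**Step 1: shorten the horizon.** Fix $1\le m\le T$. Freeze the kernel and table at $P^\circ,Q^\circ$ from time $m$ onward, and replace $L$ by its conditional mean given $H_m$. This is a horizon-$m$ problem with terminal cost $V_m^C$. It has the same root Hessian and satisfies the same derivative and bias bounds.

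**Step 2: bound the defect and its derivative.** Values are one-Lipschitz in $Q$. By (10), there is a constant $r_0\in(0,1)$ such that, on $\|Q-Q^\circ\|_\infty\le r_0$, the kernel $K^Q$ is within $\sigma/4$ of $P^\circ$ and all value gaps lie in $[\sigma/2,2/\sigma]$. Lemma 10 gives $|E_j|\le C^m\beta$ on this box.

By (10) and (11), $E_j$ is a sum of at most $C^m$ products of $O(m)$ factors. Each factor has partial derivatives through order two bounded by $C$. Hence $|\partial_i^2E_j|\le C^m$. Taylor's formula with step $r_0\sqrt\beta$ gives

$$|\partial_iE_j(Q^\circ,\tau)|\le C^m\sqrt\beta.$$

**Step 3: transport to the root.** Let $j$ be a root coordinate. Lemma 11 and (15) give $|(\Theta_{yb})_j|\le C^m\sqrt\beta$ at positive times. Begin with any root action, and thereafter choose actions with $\pi^C/\bar\pi\ge1+\sigma$. Along this history, (14) yields

$$|(\Psi_{s-1})_j|\le\frac{|(\Psi_s)_j|}{1+\sigma}+C^m\sqrt\beta.$$

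The last coefficient $(\Psi_{m-1})_j$ regresses a bounded function on a residual whose variance is bounded below. Its absolute value is therefore at most $C$. Iterating and applying (17) at the root gives

$$|(\mathsf H_0)_{ij}|\le C(1+\sigma)^{-m}+C^m\sqrt\beta.$$

Take $m=\min\{T,\lfloor\log(1/\beta)/(4\log C)\rfloor\}$. If $m\ge1$, this proves the theorem. Otherwise $\beta$ is bounded below by a constant, and the bound $|(\mathsf H_0)_{ij}|\le1$ suffices. ∎

### B.7 Proof of Theorem 8

The spanning condition can be met using one action difference per state. It fails only on a proper algebraic subset, so it holds almost everywhere.

Let $d_t$ be the reference occupancies under $P^\circ$. Call an array $v=(v_t)$ *balanced* if its rows sum to zero and

$$\sum_{z,a}d_t(z)\bar\pi_t(a\mid z)\,v_t(\cdot\mid z,a)=0\quad\text{for every }t.$$

By forward induction, $P^\circ+v$ has occupancies $d_t$ exactly when $v$ is balanced. Because $L$ is a sum over transitions, its risk is affine in balanced $v$.

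**Step 1: sensitivities are bounded rational functions.** Put $v=P-P^\circ$ and $P^s=P^\circ+sv$. The risk gradient at $\xi^\circ$ is affine in $s$ and vanishes at $s=0,1$. It therefore vanishes identically. For small $s$, we have $\xi(P^s)=\xi^\circ$, so the optimal policy is a fixed policy $\pi$. The Hessian is $\mathsf H+s\mathsf B$, with $\mathsf H$ positive definite and $\mathsf B$ symmetric.

Let $u$ be another balanced array, and use a dot for differentiation in direction $u$ at $P^s$. Then

$$\dot\xi=-(\mathsf H+s\mathsf B)^{-1}g_u,$$

where $g_u$ does not depend on $s$. Diagonalize $\mathsf H^{-1/2}\mathsf B\mathsf H^{-1/2}$, with eigenvalues $\lambda_i$. Each coordinate of $\dot\xi$ is a linear combination of the functions $1/(1+s\lambda_i)$. It thus agrees near zero with a rational function that is bounded at infinity.

Action differences of $Q^C$ are smooth functions of the optimal policy, and hence of $\xi$. The same conclusion therefore holds for every contrast $\dot Q_t(z,a)-\dot Q_t(z,b)$.

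**Step 2: sensitivities are polynomials.** For small $s$, the optimal value $V^s$ is the regularized value of the fixed policy $\pi$ under $P^s$. It is polynomial in $s$. Differentiating the Bellman recursion gives

$$\dot Q_t=u_tV^s_{t+1}+P_t^s\dot V_{t+1},\qquad\dot V_t(z)=\sum_a\pi_t(a\mid z)\dot Q_t(z,a),\qquad\dot V_T=0.$$

Every contrast is therefore also polynomial in $s$. By Step 1, *every contrast is constant in $s$*.

**Step 3: recover the rows.** Fix $1\le k\le T-1$. Choose a zero-sum vector $\zeta$ with $\zeta\cdot V^0_{k+1}=1$. Let $u$ be supported on layer $k$, with

$$u_k(z'\mid z,a)=f(z,a)\zeta(z'),\qquad\sum_{z,a}d_k(z)\bar\pi_k(a\mid z)f(z,a)=0.$$

This array is balanced, and $\dot Q_k=(\zeta\cdot V^s_{k+1})f$. Choosing an action-dependent $f$ shows that $\zeta\cdot V^s_{k+1}=1$ for all small $s$.

Now let $f$ be any centered function of the state alone. Then $\dot V_k=f$ and $\dot Q_{k-1}=P^s_{k-1}f$. Constancy of contrasts gives

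$$\big[v_{k-1}(\cdot\mid z,a)-v_{k-1}(\cdot\mid z,b)\big]\cdot f=0.$$

The same holds for constant $f$, because rows sum to zero. Thus $v_t(\cdot\mid z,a)=v_t(\cdot\mid z)$ is independent of the action for every $t\le T-2$.

Suppose $k\ge3$. The coefficient of $s$ in $\dot V_{k-1}(z')$ is $\chi(z')=v_{k-1}(\cdot\mid z')\cdot f$. Constancy of contrasts at time $k-2$ gives

$$\big[P^\circ_{k-2}(\cdot\mid z,a)-P^\circ_{k-2}(\cdot\mid z,b)\big]\cdot\chi=0.$$

By the spanning condition, $\chi$ is constant. Balance gives $d_{k-1}\cdot\chi=0$, so $\chi=0$. Since $f$ was arbitrary, $v_{k-1}=0$. This proves $P_t=P_t^\circ$ for $2\le t\le T-2$.

Finally, the balanced arrays supported on these layers form a space of dimension $(T-3)(|\mathcal Z|-1)(|\mathcal Z||\mathcal A|-1)$. Every sufficiently small element defines a positive kernel. We have shown that the linear map $v\mapsto\nabla\mathcal R_{P^\circ+v}(\xi^\circ)\in\mathbb R^r$ is injective on this space, which proves (9). ∎

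## C NONSMOOTH LOSSES

**Proposition 12** (Classification without smoothness)**.** *Suppose each $L(\cdot,\tau)$ is locally integrable, and $Q^C(P)$ minimizes $\mathcal R_P$ for all $P$ near a regular kernel $P^\circ$. Then (4) holds near $Q^C(P^\circ)$ in the sense of distributions, with distribution-valued potentials and null term.*

*Proof.* Let $Q\mapsto\widetilde K^Q$ be any smooth choice of kernels near $P^\circ$ with $Q^C(\widetilde K^Q)=Q$. For a nonnegative test function $\chi$, consider

$$u\longmapsto\int\chi(Q)\sum_\tau p_{\widetilde K^Q}(\tau)\,L(Q+u,\tau)\,dQ.$$

A change of variables shows that this function is smooth near zero. It is minimized at $u=0$, so its gradient vanishes there. Every test function is a difference of nonnegative ones. Hence $\sum_\tau p_{\widetilde K^Q}(\tau)\,dL(Q,\tau)=0$ as a distribution.

Apply this to the kernels in (12). Choose the directions $v_s$ smoothly in $Q$, and let $v_t$ range over a smooth local basis of the vectors annihilating $1$ and $V^Q_{t+1}$. The pairings with this basis determine $N_{xa}$ through a smooth invertible linear map. Thus $E=0$ in (13) as a distribution.

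With $E=0$, Lemma 11 and the necessity proof of Theorem 1 use only differentiation, linear combinations with smooth coefficients, division by nonzero value gaps, and the Poincaré lemma on a box. Each is valid for distributions, so the same argument gives (4). ∎
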